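# A converse to the continuity of optimal memoryless planning in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix the dynamics and the rewards of a discounted partially observable Markov decision process, and let its sensor vary. The optimal memoryless reward is known to be a Lipschitz function of the sensor. We determine which functions arise in this way. For every discount factor $0<\gamma<1$, they are precisely the functions that are Lipschitz, semiconvex, semialgebraic and monotone in the Blackwell order. Each of them is attained exactly by a finite process that stops changing after four actions, and three actions are not enough. With uniformly bounded rewards, every Lipschitz monotone function is attained up to an error of order $1-\gamma$, and this order is optimal.

**Keywords:** POMDPs, memoryless stochastic policy, value of information, Blackwell order, semialgebraic function

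## 1 Introduction

The reward that an agent can collect in a partially observable Markov decision process (POMDP) depends on its sensor. For memoryless policies this dependence is hard to describe, because the optimal reward is the value of a nonconvex and NP-hard optimization problem (Vlassis et al., 2012). For a fixed sensor, the semialgebraic geometry of that problem has been worked out by Müller and Montúfar (2022) and Anderson and Montúfar (2026).

We are interested in the optimal reward as a function of the sensor. Rauh et al. (2021) showed that it is Lipschitz continuous, and used this to locate nearly optimal policies of small support. Further perturbation results are available for policies with memory (see Demirci et al., 2025; Kraske et al., 2026). All of these give properties that the reward must have.

In some simpler settings a complete description is known. For a single Bayesian decision, the possible values of information were characterized by Gilboa and Lehrer (1991) for partitions and by Azrieli and Lehrer (2008) for stochastic signals, where the main conditions are convexity and additivity over signals. For fully observed processes, Lehrer et al. (2016) characterized the optimal reward as a function of the discount factor.

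This suggests asking for a converse to the continuity result: which functions of the sensor are the optimal memoryless reward of some POMDP? To our knowledge, the question has not been considered. In this article we give an exact answer, find the number of decisions needed to realize every such function, and determine how well a function can be approximated when the rewards are bounded.

## 2 POMDPs and the value of a sensor

We first fix the notation. For finite sets $\mathcal X,\mathcal S$, let $\Delta_{X,S}$ be the polytope of Markov kernels $\mathcal X\to\mathcal S$. Kernels are composed as row stochastic matrices, so that $(\beta\pi)(a|x)=\sum_s\beta(s|x)\pi(a|s)$. The Euclidean norm is written $|\cdot|$, and a *box* is a finite product of compact intervals.

**Definition 1.** A *POMDP* has finite sets $\mathcal W,\mathcal S,\mathcal A$ of world states, observations and actions, a transition kernel $\alpha\colon\mathcal W\times\mathcal A\to\mathcal W$, an observation channel $\mathcal W\to\mathcal S$, a reward $R\colon\mathcal W\times\mathcal A\to\mathbb R$ and a starting distribution $\mu$. A *memoryless policy* $\pi\in\Delta_{S,A}$ generates world states $W^t$ and actions $A^t$, and earns the *discounted reward*
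$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,R(W^t,A^t).$$

In order to use one sensor in different worlds, we let it read a feature of the world state. The sets $\mathcal X$ of features and $\mathcal S$ of observations are fixed, while $\mathcal W$ and $\mathcal A$ may vary.

**Definition 2.** A *sensor* is a kernel $\beta\in\Delta_{X,S}$. A *task* is a tuple $(\mathcal W,\mathcal A,\alpha,R,\mu,\varphi)$ with $\varphi\colon\mathcal W\to\mathcal X$. Together they form the POMDP with observation channel $w\mapsto\beta(\cdot|\varphi(w))$. We write $\mathcal R_\gamma(\beta,\pi)$ for its discounted reward, and
$$\mathcal R^*_\gamma(\beta)=\max_{\pi\in\Delta_{S,A}}\mathcal R_\gamma(\beta,\pi).$$
A task has *depth at most $D$* if every world state that can be reached at time $D$ is absorbing and has a reward that does not depend on the action.

Every POMDP has this form, with $\mathcal X=\mathcal W$ and $\varphi$ the identity. The reward depends on $\beta$ and $\pi$ only through $\tau=\beta\pi$. Namely,
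$$\mathcal R_\gamma(\beta,\pi)=(1-\gamma)\,\mu\,(\mathrm{Id}-\gamma P_\tau)^{-1}r_\tau, \tag{1}$$
where the transition matrix $P_\tau$ and the expected reward vector $r_\tau$ are linear in $\tau$. For a task of depth at most $D$, the reward is a polynomial of degree at most $D$ in $\tau$.

**Definition 3.** A function $f$ on a polytope is *semiconvex* if $f+\kappa|\cdot|^2$ is convex for some $\kappa\geq0$. It is *semialgebraic* if its graph is a finite union of sets given by finitely many polynomial equations and inequalities. A function $f$ on $\Delta_{X,S}$ is *monotone* if $f(\beta K)\le f(\beta)$ for all $\beta$ and all $K\in\Delta_{S,S}$.

The last notion is monotonicity in the order of Blackwell (1953). Let $d(\beta,\beta')=\max_x\|\beta(\cdot|x)-\beta'(\cdot|x)\|_{TV}$, where $\|\cdot\|_{TV}$ is half the $\ell_1$ norm. Our starting point is the following theorem of Rauh et al. (2021).

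**Theorem 4.** *For every task and every $0\le\gamma<1$,*
$$|\mathcal R^*_\gamma(\beta)-\mathcal R^*_\gamma(\beta')|\le\frac{2\|R\|_\infty}{1-\gamma}\,d(\beta,\beta').$$

Their statement omits the factor 2, which is needed for signed rewards: at $\gamma=0$, guessing a uniform bit for a reward of $\pm1$ through a channel with error probability $\epsilon\le\frac12$ yields $1-2\epsilon$. The constant plays no role below.

## 3 Characterization of the optimal reward functions

For $\gamma=0$, the function $\mathcal R^*_\gamma$ is convex, piecewise linear and a sum over observations. Our main result shows that none of this survives at any positive discount factor, and it lists everything that does.

**Theorem 5.** *Let $0<\gamma<1$ and $f\colon\Delta_{X,S}\to\mathbb R$. The following are equivalent:*

1. *$f=\mathcal R^*_\gamma$ for some task.*
2. *$f$ is monotone, semialgebraic, Lipschitz and semiconvex.*
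3. *$f=\mathcal R^*_\gamma$ for some task of depth at most four.*

*If $|\mathcal X|,|\mathcal S|\ge2$, then some function with these properties is not the optimal reward of any task of depth at most three.*

In particular, the class of optimal reward functions does not depend on $\gamma\in(0,1)$. None of the four conditions is redundant. To see this, fix distinct features $x_0,x_1$ and distinct observations $s_0,s_1$, and put
$$\theta(\beta)=\|\beta(\cdot|x_0)-\beta(\cdot|x_1)\|_{TV}.$$
The functions $\beta(s_0|x_0)$, $e^\theta$, $-\sqrt{1-\theta}$ and $\min\{\theta,\frac12\}$ each violate exactly one condition, in the order listed. A function that requires depth four is $3\theta-\theta^{5/2}$.

The first corollary concerns arbitrary perturbations of an observation channel and makes no reference to features. For $k=1$ it describes all the ways in which the optimal reward can change as one channel is mixed into another.

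**Corollary 6.** *Let $0<\gamma<1$. A function $g\colon[0,1]^k\to\mathbb R$ is the optimal memoryless reward of a POMDP whose observation channel depends affinely on $u\in[0,1]^k$, with all other data fixed, if and only if $g$ is semialgebraic, Lipschitz and semiconvex. Two observations suffice.*

Next, a *controller* with a finite memory set $\mathcal N$ consists of a starting distribution on $\mathcal N$ and a kernel $\mathcal S\times\mathcal N\to\mathcal A\times\mathcal N$.

**Corollary 7.** *Fix a task, a finite set $\mathcal N$ and $0<\gamma<1$. There is a task of depth at most four whose optimal memoryless reward equals, for every sensor, the optimal reward of the first task over controllers with memory $\mathcal N$.*

The usual reduction of controllers to memoryless policies enlarges the sensor so that the agent can read its memory. Here the sensor stays the same. Thus the function that assigns a value to each sensor does not reveal whether the agent has any finite memory.

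The rewards in Theorem 5 may be very large. If we bound them, the horizon determines what can be approximated.

**Theorem 8.** *Let $\frac12\le\gamma<1$.*

1. *There is a number $B_0$, depending only on $|\mathcal X|$ and $|\mathcal S|$, with the following property. If $f\colon\Delta_{X,S}\to[0,1]$ is monotone and $L$-Lipschitz for $d$, with $L>0$, then some task with $\|R\|_\infty\le B_0$ satisfies*
$$\|\mathcal R^*_\gamma-f\|_\infty\le\tfrac1{16}L^2(1-\gamma).$$
2. *Let $|\mathcal X|,|\mathcal S|\ge2$, $L\ge16$ and $B>0$. The function $f=\min\{1,L\theta/2\}$ is monotone and $L$-Lipschitz for $d$, and every task with $\|R\|_\infty\le B$ satisfies*
$$\|\mathcal R^*_\gamma-f\|_\infty\ge\min\Big\{\frac18,\ \frac{L^2(1-\gamma)}{512\,B}\Big\}.$$

So, with bounded rewards, all monotone functions into $[0,1]$ with Lipschitz constant $L$ can be approximated with vanishing error exactly when $L=o\big((1-\gamma)^{-1/2}\big)$.

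Theorem 5 rests on a representation result for parametric polynomial optimization.

**Theorem 9.** *Let $f$ be a semialgebraic, Lipschitz and semiconvex function on a polytope $\Omega\subset\mathbb R^m$. Then there are a box $Y$ and a polynomial $G$ of degree at most four such that*
$$f(z)=\max_{y\in Y}G(z,y)\qquad\text{for all }z\in\Omega.$$

It is classical that semiconvex functions are locally maxima of compact families of quadratics (Rockafellar, 1982). Bolte et al. (2024) represent semialgebraic functions by polynomial bilevel programs, where the lower level can enforce nonlinear constraints. A policy, however, ranges over a polytope and solves a single maximization problem. We therefore have to enforce nonlinear constraints exactly by a polynomial penalty, even where the constraint set is singular.

The next section contains the proofs.

## 4 Proofs of the characterization

**Lemma 10.** *Let $\Omega,\Pi$ be polytopes, and let $H$ be a quotient of polynomials whose denominator has no zero on $\Omega\times\Pi$. Then $f(z)=\max_{\pi\in\Pi}H(z,\pi)$ is semialgebraic, Lipschitz and semiconvex.*

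*Proof.* (Proof of Lemma 10) The first property follows from the Tarski–Seidenberg theorem. The first and second derivatives of $H$ are bounded on $\Omega\times\Pi$. Hence the functions $H(\cdot,\pi)$ have a common Lipschitz constant, and one $\kappa$ makes all the functions $H(\cdot,\pi)+\kappa|\cdot|^2$ convex. Both properties pass to the maximum. □

For the converse we use three standard facts.

- **Finiteness theorem** (Bochnak et al., 1998, Theorem 2.7.2). A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$, where the $g_i$ are polynomials.
- **Resolution of singularities** (Hironaka, 1964; Kollár, 2007, Chapter 3). For an integral affine variety $Z$ over $\mathbb R$, there are a smooth variety $Z'$ over $\mathbb R$ and a projective morphism $Z'\to Z$ that is an isomorphism over the smooth locus of $Z$.
- **Infinitesimal lifting** (Stacks Project, Tag 00TN). If $\mathbb R[y]/I$ is a smooth $\mathbb R$-algebra, then the quotient map $\mathbb R[y]/I^2\to\mathbb R[y]/I$ has a right inverse that is an $\mathbb R$-algebra homomorphism.

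**Lemma 11.** *Let $\Gamma$ be a nonempty compact semialgebraic set. There are polynomial maps $h,q,r$ on some $\mathbb R^N$, with $r$ taking values in $\mathbb R^N$, such that $M=h^{-1}(0)$ is compact, $q(M)=\Gamma$, and $r(y)=y$ for $y\in M$. Moreover, for every box $Y\subset\mathbb R^N$ there is a constant $C$ with*
$$\operatorname{dist}(r(y),M)\le C|h(y)|^2\qquad\text{for all }y\in Y. \tag{2}$$

*Proof.* (Proof of Lemma 11) Call a set *good* if it is the image of $V(\mathbb R)$ under a morphism to affine space, where $V$ is a smooth affine variety over $\mathbb R$ and $V(\mathbb R)$ is compact. We allow $V$ to have components of different dimensions. Then finite unions and polynomial images of good sets are good.

We show by induction on the dimension that every compact real algebraic set is good. We may assume that the set is nonempty and irreducible, and write it as $Z(\mathbb R)$, where $Z$ is its Zariski closure. Take a resolution $Z'\to Z$, with $Z'$ closed in $Z\times\mathbb P^n$. Remove from $Z'$ the locus where the sum of the squares of the projective coordinates vanishes. The remaining variety $V$ is smooth and affine. It has the same real points as $Z'$, and these form a closed subset of the compact space $Z(\mathbb R)\times\mathbb P^n(\mathbb R)$. The image of $V(\mathbb R)$ lies in $Z(\mathbb R)$ and contains all smooth real points of $Z$. The singular real points form a compact algebraic set of smaller dimension, which is good by induction.

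By the finiteness theorem, $\Gamma$ is a finite union of compact sets $\{p: g_i(p)\ge0\text{ for all }i\}$. Each is a projection of the compact algebraic set $\{(p,u):u_i^2=g_i(p)\text{ for all }i\}$. Hence $\Gamma$ is good. Write the coordinate ring of the corresponding variety as $\mathbb R[y_1,\dots,y_N]/I$, and let the components of $h$ generate $I$. This gives $h$, $M$ and $q$.

Let $r_i$ be a polynomial representing the image of $y_i$ under a lifting $\mathbb R[y]/I\to\mathbb R[y]/I^2$. Then $r_i-y_i\in I$, so $r$ fixes $M$ pointwise. Since the lifting is a homomorphism, $h_j\circ r\in I^2$ for all $j$. Thus $|h(r(y))|\le C_1|h(y)|^2$ on $Y$ for some $C_1$.

It remains to prove that $\operatorname{dist}(y,M)\le C_2|h(y)|$ on the compact set $r(Y)$ for some $C_2$. By smoothness, $M$ is a submanifold near each of its points, with tangent space $\ker Dh$. Suppose that $y_n\in r(Y)\setminus M$ and $|h(y_n)|/\operatorname{dist}(y_n,M)\to0$. Let $y_n'$ be a point of $M$ nearest to $y_n$. Since $h(y_n)\to0$, we may pass to a subsequence along which $y_n$ and $y_n'$ converge to a point $y\in M$, and $(y_n-y_n')/|y_n-y_n'|$ converges to a unit vector $v$. This vector is normal to $M$ at $y$. But Taylor expansion of $h$ at $y_n'$ gives $Dh(y)v=0$, so $v$ is also tangent. This is a contradiction. □

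The next lemma lowers the degree. It combines two ideas from numerical analysis: smooth exact penalties (Fletcher, 1970) and the correction of an error by an adjoint solution (see Pierce and Giles, 2000).

**Lemma 12.** *Let $F$ be a polynomial and $U$ a compact set. There are a box $\Xi$ and a polynomial $G$ of degree at most four with $F(v)=\max_{\omega\in\Xi}G(v,\omega)$ for all $v\in U$.*

*Proof.* (Proof of Lemma 12) Evaluate $F$ by successive additions and multiplications. This gives polynomials $p_1,\dots,p_k$ of degree at most two such that the recursion
$$\xi_j^*(v)=p_j\big(v,\xi^*_1(v),\dots,\xi^*_{j-1}(v)\big)$$
ends with $\xi_k^*(v)=F(v)$. For new variables $\xi,\lambda\in\mathbb R^k$, define
$$e_j=\xi_j-p_j(v,\xi_1,\dots,\xi_{j-1}),\qquad J=\partial e/\partial\xi,\qquad e'=J^{\top}\lambda-(0,\dots,0,1)^\top.$$
The entries of $e$ and $e'$ have degree at most two. The matrix $J$ is triangular with unit diagonal. Hence at $\xi=\xi^*(v)$ the equation $e'=0$ has a unique solution $\lambda^*(v)$, which is continuous in $v$. Let $\Xi$ be a box containing $(\xi^*(v),\lambda^*(v))$ for all $v\in U$.

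Put $\delta=\xi^*(v)-\xi$. The following estimates are uniform on $U\times\Xi$. The recursion gives $|\delta_j|\le|e_j|+O(\sum_{i<j}|\delta_i|)$, and therefore $|\delta|=O(|e|)$. Since $e$ vanishes at $\xi^*(v)$, Taylor expansion gives $e=-J\delta+O(|\delta|^2)$. Consequently
$$\xi_k-\lambda\cdot e-F(v)=-\delta_k+\lambda\cdot J\delta+O(|\delta|^2)=e'\cdot\delta+O(|\delta|^2)\le C\big(|e|^2+|e'|^2\big)$$
for some $C$. The polynomial
$$G=\xi_k-\lambda\cdot e-C\big(|e|^2+|e'|^2\big)$$
has degree at most four. It is at most $F(v)$ on $U\times\Xi$, with equality at $\omega=(\xi^*(v),\lambda^*(v))$. □

*Proof.* (Proof of Theorem 9) Choose $\kappa$ such that $f_1=f+\kappa|\cdot|^2$ is convex, and let $\Lambda$ be a Lipschitz constant of $f_1$. Define
$$\Gamma=\big\{(f_1(c)-p\cdot c,\ p):\ c\in\Omega,\ |p|\le\Lambda,\ f_1(z)\ge f_1(c)+p\cdot(z-c)\text{ for all }z\in\Omega\big\}.$$
This set is compact and semialgebraic. Every $c\in\Omega$ admits a vector $p$ as in the definition: take a subgradient at $c$ of $z\mapsto\min_{c'\in\Omega}(f_1(c')+\Lambda|z-c'|)$, which is a convex $\Lambda$-Lipschitz extension of $f_1$ to $\mathbb R^m$. Hence
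$$f_1(z)=\max_{(p_0,p)\in\Gamma}(p_0+p\cdot z)\qquad\text{for all }z\in\Omega.$$

Apply Lemma 11 to $\Gamma$, and let $Y_0$ be a box containing $M$. The polynomial $F_0(z,y)=q(y)\cdot(1,z)-\kappa|z|^2$ satisfies $f(z)=\max_{y\in M}F_0(z,y)$. On a ball containing $r(Y_0)\supseteq M$, it is Lipschitz in $y$, uniformly in $z\in\Omega$. Comparing $r(y)$ with a nearest point of $M$ and using (2), we find $C'$ such that
$$F(z,y):=F_0(z,r(y))-C'|h(y)|^2\le f(z)\qquad\text{on }\Omega\times Y_0.$$
For $y\in M$ we have $F(z,y)=F_0(z,y)$. Therefore $f(z)=\max_{y\in Y_0}F(z,y)$. Now apply Lemma 12 to $F$ and $U=\Omega\times Y_0$, and take $Y=Y_0\times\Xi$. □

We next turn polynomials into tasks. Vlassis et al. (2012) encoded quadratic programs in memoryless controllers. For higher degrees we use the elementary fact that a polynomial in probabilities has an unbiased estimator.

**Lemma 13.** *Let $0<\gamma<1$, let $\mathcal A$ be finite, let $\nu$ be a distribution on $\mathcal X^D$, and let $g\colon\mathcal X^D\times\mathcal A^D\to\mathbb R$. There is a task of depth at most $D$, with action set $\mathcal A$ and $\|R\|_\infty\le\gamma^{-D}\|g\|_\infty$, such that*
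$$\mathcal R_\gamma(\beta,\pi)=\sum_{\mathbf x,\mathbf a}\nu(\mathbf x)\,g(\mathbf x,\mathbf a)\prod_{i=1}^D\tau(\mathbf a_i|\mathbf x_i),\qquad\tau=\beta\pi.$$
*Every polynomial of degree at most $D$ on $\Delta_{X,A}$ has this form.*

*Proof.* (Proof of Lemma 13) The world states are the tuples $(\mathbf x,\mathbf a_1,\dots,\mathbf a_t)$ with $0\le t\le D$. The process starts with $t=0$ and $\mathbf x\sim\nu$. A state with $t<D$ has feature $\mathbf x_{t+1}$ and reward zero, and the chosen action is appended to it. A state with $t=D$ is absorbing, has an arbitrary feature, and pays $\gamma^{-D}g(\mathbf x,\mathbf a)$. Given $\mathbf x$, the first $D$ actions are independent with laws $\tau(\cdot|\mathbf x_i)$. This gives the formula.

For the last claim, make the polynomial homogeneous of degree $D$ by multiplying its monomials by powers of $\sum_a\tau(a|x_0)=1$, and take $\nu$ uniform. □

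In the following construction the agent reports its observation, and it uses its remaining randomness to choose a point of a box.

**Lemma 14.** *Let $0<\gamma<1$, and let $f\colon\Delta_{X,S}\to\mathbb R$ be semialgebraic, Lipschitz and semiconvex. There is a task of depth at most four with*
$$\mathcal R^*_\gamma(\beta)=\max_{K\in\Delta_{S,S}}f(\beta K)\qquad\text{for all }\beta.$$

*Proof.* (Proof of Lemma 14) Take $G$ and $Y$ from Theorem 9. Let $\mathcal V$ be the vertex set of $Y$, and put $\mathcal A=\mathcal S\times\mathcal V$. For $\tau\in\Delta_{X,A}$ define
$$\tau_S(s|x)=\sum_{v\in\mathcal V}\tau(s,v|x),\qquad y(\tau)=\sum_{s,v}\tau(s,v|x_0)\,v\ \in Y.$$
Both are linear in $\tau$. By Lemma 13, some task of depth at most four has reward $G(\tau_S,y(\tau))$.

If $\tau=\beta\pi$, then $\tau_S=\beta K$, where $K$ is the $\mathcal S$-marginal of $\pi$. Thus $\mathcal R_\gamma(\beta,\pi)\le f(\beta K)$. Conversely, given $\beta$ and $K$, let $\rho$ be a distribution on $\mathcal V$ whose mean maximizes $G(\beta K,\cdot)$ over $Y$. The policy $\pi(s',v|s)=K(s'|s)\rho(v)$ earns $f(\beta K)$. □

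The obstruction at depth three comes from restricting a cubic to the line through two critical points (compare Ahmadi and Zhang, 2022). We obtain the second critical point by analytic continuation of the optimal policy.

**Lemma 15.** *Let $\Pi$ be a polytope, and let $P(u,\pi)$ be a polynomial of degree at most three in $\pi$. Then $\max_{\pi\in\Pi}P(u,\pi)$ does not agree with $3u-u^{5/2}$ on any interval $(0,u_0)$.*

*Proof.* (Proof of Lemma 15) Suppose that it does. For each $u$, consider the faces of $\Pi$ that have the least dimension among those containing a maximizer. The set of $u$ for which a given face has this property is semialgebraic. Hence one face $\Phi$ has it for all small $u>0$. For these $u$, every maximizer in $\Phi$ lies in the relative interior of $\Phi$.

Choose a maximizer $\pi(u)\in\Phi$ that depends semialgebraically on $u$. A bounded semialgebraic curve has a convergent Puiseux expansion. So there are an integer $m\ge1$ and a curve $c$, real analytic near $0$, with $\pi(t^m)=c(t)$ for small $t>0$. Take $m$ minimal.

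The function $v(t)=P(t^m,c(t))$ is analytic near $0$ and equals $3t^m-t^{5m/2}$ for small $t>0$. Hence $m$ is even, and the same formula holds for small negative $t$. It follows that
$$v(-t)\ge v(t)\qquad\text{for small }t>0. \tag{3}$$
The curve $c$ is not an even function, since otherwise $m/2$ could replace $m$. Hence $c(-t)\ne c(t)$ for small $t>0$.

For small $t>0$, the point $c(t)$ lies in the affine hull of $\Phi$, and the derivatives of $P(t^m,\cdot)$ along this hull vanish at $c(t)$. These are analytic identities in $t$, so they also hold for small negative $t$. Fix a small $t>0$. Since $(-t)^m=t^m$, the polynomial
$$\omega(\sigma)=P\big(t^m,\ (1-\sigma)c(t)+\sigma c(-t)\big)$$
satisfies $\omega'(0)=\omega'(1)=0$. Its degree is at most three, and so
$$\omega(\sigma)=v(t)+\big(v(-t)-v(t)\big)(3\sigma^2-2\sigma^3).$$
The maximizer $c(t)$ is in the relative interior of $\Phi$, so $\sigma=0$ is a local maximum of $\omega$. Together with (3), this forces $\omega$ to be constant. The line through $c(t)$ and $c(-t)$ meets a proper face of $\Phi$, and the meeting point is again a maximizer. This contradicts the choice of $\Phi$. □

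*Proof.* (Proof of Theorem 5) Assume 1. By (1) and Lemma 10, $f$ is semialgebraic, Lipschitz and semiconvex. It is monotone because $\mathcal R_\gamma(\beta K,\pi)=\mathcal R_\gamma(\beta,K\pi)$. This proves 2. For monotone $f$ we have $\max_Kf(\beta K)=f(\beta)$, so 2 implies 3 by Lemma 14. Clearly 3 implies 1.

For the last claim, let $f=3\theta-\theta^{5/2}$. The function $g(u)=3u-\max\{u,0\}^{5/2}$ is increasing and $C^2$ on $[-1,1]$, and
$$f(\beta)=g(\theta(\beta))=\max_{T\subseteq\mathcal S}g\big(\beta(T|x_0)-\beta(T|x_1)\big).$$
Thus $f$ is semialgebraic, Lipschitz and semiconvex. It is monotone because Markov kernels contract total variation. For $0\le u\le\frac12$, consider the sensor $\beta_u$ supported on $\{s_0,s_1\}$ with
$$\beta_u(s_1|x_1)=\tfrac12+u,\qquad\beta_u(s_1|x)=\tfrac12\quad(x\ne x_1). \tag{4}$$
Then $f(\beta_u)=3u-u^{5/2}$. For a task of depth at most three, $\mathcal R_\gamma(\beta_u,\pi)$ is a polynomial in $(u,\pi)$ of degree at most three in $\pi$. Lemma 15 shows that $\mathcal R_\gamma^*\ne f$. □

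*Proof.* (Proof of Corollary 6) Necessity follows from (1) and Lemma 10. For sufficiency, take $\mathcal S=\{0,1\}$ and $\mathcal X=\{-,+,1,\dots,k\}$. Define sensors $\beta^u$ by $\beta^u(1|-)=0$, $\beta^u(1|+)=1$ and $\beta^u(1|i)=u_i$. Let $\Lambda$ be a Lipschitz constant of $g$ for the maximum norm, and apply Lemma 14 to
$$f(b)=g\big(b(1|1),\dots,b(1|k)\big)-\Lambda\big(b(1|-)+b(0|+)\big).$$
If $b=\beta^uK$, then
$$|b(1|i)-u_i|\le K(1|0)+K(0|1)=b(1|-)+b(0|+).$$
Hence $f(\beta^uK)\le g(u)$, with equality when $K$ is the identity. □

*Proof.* (Proof of Corollary 7) The controllers form a polytope. Formula (1) for the Markov chain on $\mathcal W\times\mathcal N$ shows that Lemma 10 applies. A controller can apply any $K\in\Delta_{S,S}$ to its observation before using it, so its optimal reward is monotone. Now use Theorem 5. □

For Theorem 8, simply paying $f$ of the empirical distribution of the reported observations would give the Bernstein error, of order $\sqrt{1-\gamma}$. We instead let the agent name a sensor and test its claim. This produces a version of the quadratic envelope used by Lasry and Lions (1986).

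**Lemma 16.** *Let $\psi(z)=\max\{-3,\min\{z,3\}\}$. For $n\geq1$ and $p,c\in[0,1]$, put*
$$m_c(p)=\mathbb E\,\psi\Big(\frac{Z-nc}{\sqrt n}\Big),\qquad Z\sim\operatorname{Bin}(n,p).$$
*Then $|m_c(p)-m_c(c)|\ge\frac34\min\{1,\sqrt n\,|p-c|\}$.*

*Proof.* (Proof of Lemma 16) With $Z'\sim\operatorname{Bin}(n-1,p)$,
$$m_c'(p)=n\,\mathbb E\Big[\psi\Big(\frac{Z'+1-nc}{\sqrt n}\Big)-\psi\Big(\frac{Z'-nc}{\sqrt n}\Big)\Big]\ge0.$$
Suppose that $|p-c|\le1/\sqrt n$. By Chebyshev's inequality, $|Z'-(n-1)p|\le\sqrt n$ with probability at least $\frac34$. In that event both $Z'$ and $Z'+1$ are within $2\sqrt n+1\le3\sqrt n$ of $nc$, and the bracket equals $1/\sqrt n$. So $m_c'(p)\ge\frac34\sqrt n$ in this range. Integration gives the claim. □

*Proof.* (Proof of Theorem 8) *Part 1.* Let $n=\lceil|\mathcal S|/(1-\gamma)\rceil$ and $\epsilon=L^2(1-\gamma)/16$. For sensors $b,c$, with entries $b_{xs}=b(s|x)$ and $c_{xs}=c(s|x)$, put
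$$P_c(b)=f(c)-2\sum_{x,s}\big(m_{c_{xs}}(b_{xs})-m_{c_{xs}}(c_{xs})\big)^2.$$
By Lemma 16, the subtracted term is at least $\min\{1,n|b-c|^2\}$. Since $d(b,c)\le\frac12\sqrt{|\mathcal S|}\,|b-c|$,
$$P_c(b)-f(b)\le\min\Big\{1,\tfrac12L\sqrt{|\mathcal S|}\,|b-c|\Big\}-\min\{1,n|b-c|^2\}\le\frac{L^2|\mathcal S|}{16n}\le\epsilon.$$
Also $P_c(c)=f(c)$. By continuity and compactness, there is a finite set $\mathcal C$ of sensors such that $\max_{c\in\mathcal C}P_c\ge f-\epsilon$ everywhere.

Apply Lemma 13 with $\mathcal A=\mathcal S\times\mathcal C$ and $D=2n|\mathcal X|+1$. Let $\nu$ be concentrated on a word consisting of one arbitrary feature, followed by two blocks of $n$ copies of each $x\in\mathcal X$. Let $c$ be the $\mathcal C$-component of the first action. Let $Z_{xsj}$ count the actions with $\mathcal S$-component $s$ in the $j$th block of $x$. Define
$$g=f(c)-2\sum_{x,s}\prod_{j=1}^2\Big[\psi\Big(\frac{Z_{xsj}-nc_{xs}}{\sqrt n}\Big)-m_{c_{xs}}(c_{xs})\Big].$$
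The $D$ actions are independent. Hence $\mathcal R_\gamma(\beta,\pi)$ is a convex combination of the numbers $P_c(\beta K)$, $c\in\mathcal C$, where $K$ is the $\mathcal S$-marginal of $\pi$. It is therefore at most $f(\beta K)+\epsilon\le f(\beta)+\epsilon$. The deterministic policy $s\mapsto(s,c)$ earns $P_c(\beta)$, so $\mathcal R^*_\gamma(\beta)\ge f(\beta)-\epsilon$.

Finally, $\|g\|_\infty\le1+72|\mathcal X||\mathcal S|$ and $D\le5|\mathcal X||\mathcal S|/(1-\gamma)$. Since $\gamma^{-1/(1-\gamma)}\le4$ for $\gamma\ge\frac12$, we may take $B_0=(1+72|\mathcal X||\mathcal S|)\,4^{5|\mathcal X||\mathcal S|}$.

*Part 2.* The function $\theta$ is monotone and $2$-Lipschitz for $d$, which gives the stated properties of $f$. Fix a task with $\|R\|_\infty\le B$ and a policy $\pi$. Consider the sensors (4) for $0\le u\le\frac14$, and put $p=\frac12+u$.

We can generate the process using independent Bernoulli($p$) variables $\xi_0,\xi_1,\dots$, where $\xi_t$ determines the observation at time $t$ if $\varphi(W^t)=x_1$. The law of all other randomness does not depend on $u$. Thus the expected reward at time $t$ is $\mathbb E\,g_t(\xi_0,\dots,\xi_t)$, where $|g_t|\le B$ and $g_t$ does not depend on $u$.

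The variables $\zeta_i=(\xi_i-p)/(p(1-p))$ are independent and centered, with variance at most $\frac{16}3$. Differentiating the product measure twice and using the Cauchy–Schwarz inequality gives
$$\Big|\frac{d^2}{du^2}\mathbb E\,g_t\Big|=\Big|\mathbb E\Big[g_t\sum_{\substack{i,j\le t\\ i\ne j}}\zeta_i\zeta_j\Big]\Big|\le\frac{16}3B\sqrt{2t(t+1)}\le8B(t+1).$$
Summing with the weights $(1-\gamma)\gamma^t$, we see that the second derivative of $\mathcal R_\gamma(\beta_u,\pi)$ is bounded in absolute value by $\kappa=8B/(1-\gamma)$.

Let $u_0=2/L\le\frac18$ and $h=\min\{L/(4\kappa),u_0\}$. Using a policy that is optimal at $u_0$, we obtain
$$\mathcal R^*_\gamma(\beta_{u_0+h})+\mathcal R^*_\gamma(\beta_{u_0-h})-2\mathcal R^*_\gamma(\beta_{u_0})\ge-\kappa h^2.$$
The same second difference of $f(\beta_u)=\min\{1,Lu/2\}$ equals $-Lh/2$. Therefore
$$4\|\mathcal R^*_\gamma-f\|_\infty\ge\frac{Lh}2-\kappa h^2\ge\frac{Lh}4=\min\Big\{\frac{L^2(1-\gamma)}{128\,B},\ \frac12\Big\}.\qquad\square$$

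## 5 Discussion

We completed the continuity of the optimal memoryless reward to a characterization. Any further general statement about the value of a sensor must follow from the four properties in Theorem 5, or else use additional assumptions on the task. For example, semiconvexity excludes a concave kink along any line of channels. On the other hand, by Corollary 6, any polynomial can occur along such a line, so there is no general law of increasing or diminishing returns.

Our tasks store the recent actions in the world state, and many world states share a feature. We give no bound on their size. If $\varphi$ is required to be injective, then by Cramer's rule the reward (1) is a quotient of affine functions in each row of the sensor. The optimal reward is then also quasiconvex in each row, and we have not characterized this restricted class. The corresponding questions for the mean reward and for policies with unbounded memory also remain open, since Lemma 10 does not apply to them in general.

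## References

A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 397, 2022.

R. A. Anderson and G. Montúfar. The value function semi-algebraic set in partially observable Markov decision processes. *arXiv:2606.03048*, 2026.

Y. Azrieli and E. Lehrer. The value of a stochastic information structure. *Games and Economic Behavior*, 63(2):679–693, 2008.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. Geometric and computational hardness of bilevel programming. *arXiv:2407.12372*, 2024.

Y. E. Demirci, A. D. Kara, and S. Yüksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. *arXiv:2508.10658*, 2025.

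R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In J. Abadie, editor, *Integer and Nonlinear Programming*. North-Holland, 1970.

I. Gilboa and E. Lehrer. The value of information: An axiomatic approach. *Journal of Mathematical Economics*, 20(5):443–459, 1991.

H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Annals of Mathematics*, 79:109–326, 1964.

J. Kollár. *Lectures on Resolution of Singularities*. Princeton University Press, 2007.

B. Kraske, Q. H. Ho, F. Rossi, M. Lahijanian, and Z. Sunberg. Robustness analysis of POMDP policies to observation perturbations. *arXiv:2604.21256*, 2026.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

E. Lehrer, E. Solan, and O. N. Solan. The value functions of Markov decision processes. *Operations Research Letters*, 44(5):587–591, 2016.

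J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *International Conference on Learning Representations*, 2022.

N. A. Pierce and M. B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 42(2):247–264, 2000.

J. Rauh, N. Ay, and G. Montúfar. A continuity result for optimal memoryless planning in POMDPs. Preprint 5/2021, Max Planck Institute for Mathematics in the Sciences, 2021.

R. T. Rockafellar. Favorable classes of Lipschitz continuous functions in subgradient optimization. In E. Nurminski, editor, *Progress in Nondifferentiable Optimization*. IIASA, 1982.

The Stacks Project Authors. *The Stacks Project*. https://stacks.math.columbia.edu.

N. Vlassis, M. L. Littman, and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 4(4):12:1–12:8, 2012.
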